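# The exact minimax risk of learning in Hilbert spaces with reproducing kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the unit ball of a Hilbert space with a bounded reproducing kernel can be learned from $n$ noiseless samples drawn from an unknown measure. If the evaluation functionals have norm at most $M$ and $n\ge55$, we construct a procedure, linear in the observed values, whose expected squared error is at most $M^2n^n/(n+1)^{n+1}$. For Sobolev spaces with zero boundary values, and for many other spaces, this number is exactly the minimax risk. For every bounded kernel we find the minimax risk up to a factor $1+O(1/n)$. We also show that, among separable Banach spaces, only Hilbert spaces can be learned this well.

---

Suppose that an unknown member $f$ of a class $\mathcal F$ of functions on $\Omega$ is observed at $n$ independent points, drawn from an unknown probability measure $\mu$. A learning procedure turns the sample $S=(\omega_i,f(\omega_i))_{i\le n}$ into a function $A_S$. We ask for the value of the *minimax risk*

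$$\mathcal R_n(\mathcal F)=\inf_A\ \sup_\mu\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathbb E_\mu(A_S-f)^2,$$

where the outer expectation is over the sample.

Let $\mathcal F$ be the unit ball $B(X)$ of a Hilbert space of functions, and let $M<\infty$ be the supremum of the norms of the evaluation functionals. Mendelson [12, Theorem 2.4] proved that $B(X)$ is learnable by minimal norm interpolation, which amounts to solving a linear system. His estimate for the number of samples that gives error $\varepsilon$ with confidence $1-\delta$ is $O(\varepsilon^{-5}\log^2(1/\varepsilon)+\varepsilon^{-2}\log(1/\delta))$.

The correct order of the risk is now well understood. Linear functionals can be predicted online with total squared loss at most $M^2$ ([7], [5]), and averaging the online predictions (see [4]) gives

$$\mathcal R_n(B(X))\le\frac{M^2}{n+1}.$$

As far as we know, this is the best general upper bound. The theories of smooth losses [15] and of realizable regression [1], [2] cover many more classes, but they lose constant or logarithmic factors. An exact minimax risk is known for a different problem, finite dimensional regression with noise and without a norm constraint [14].

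In the other direction, a point of mass $p$ is absent from the sample with probability $(1-p)^n$. This leads to lower bounds proportional to

$$c_n=\max_{0\le p\le1}p(1-p)^n=\frac{n^n}{(n+1)^{n+1}}=\frac{1+O(1/n)}{en}.$$

The gap cannot be narrowed by a worst case bound on the online loss or on the leave-one-out error. Indeed, on $n+1$ orthonormal points with labels $\pm(n+1)^{-1/2}$, both are at least $1/(n+1)$ per point for some choice of signs. For Boolean classes of a given VC dimension, the leave-one-out bound of [9] is in fact asymptotically optimal [11].

We show that in Hilbert spaces it is the lower bound that is correct. Our main result (Theorem 2.1) is that

$$\mathcal R_n(B(X))\le M^2\frac{n^n}{(n+1)^{n+1}}\qquad\text{for every }n\ge55 .$$

*Equality* holds for the Sobolev spaces $W_0^{k,2}$ considered in [12], for the Gaussian kernel on $\mathbb R^d$, and for linear functionals on a Hilbert ball. For an arbitrary bounded kernel $K$ we obtain

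$$\mathcal R_n(B(X))=\frac{1+O(1/n)}{en}\ \sup_{\omega,\omega_0}\Big(K(\omega,\omega)-\frac{K(\omega,\omega_0)^2}{K(\omega_0,\omega_0)}\Big),$$

with an absolute implied constant.

The first section contains the lower bounds, including a strictly larger one for every Banach space that is not a Hilbert space. The second contains the procedure and its analysis. In the third we discuss its computation and two limitations. Unlike the procedure of [12], ours does not take values in $X$, and we prove that in general an optimal procedure cannot. We also prove that the theorem fails for $n=1$. The range $2\le n\le54$ is left open.

We use the following notation. The set $\Omega$ is a measurable space, and a procedure is a measurable map $(S,\omega)\mapsto A_S(\omega)\in\mathbb R$. By Jensen's inequality, allowing randomized procedures would not change $\mathcal R_n$. Throughout, $X$ is a separable real Hilbert space of measurable functions on $\Omega$ with reproducing kernel $K$. We put $W_\omega=K(\omega,\cdot)$, so that $f(\omega)=\langle f,W_\omega\rangle$ and $M=\sup_\omega\|W_\omega\|<\infty$. The Euclidean norm in $\mathbb R^k$ is $|\cdot|$, the operator $z\mapsto\langle x,z\rangle x$ is $x\otimes x$, and $t_+=\max\{t,0\}$.

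## 1 Shattering and lower bounds

We need a form of shattering in which every point has its own margin.

**Definition 1.1** *A class $\mathcal F$ shatters $\omega_1,\dots,\omega_d$ with margins $\gamma_1,\dots,\gamma_d>0$, relative to $\omega_0$, if for every $\epsilon\in\{-1,1\}^d$ there is $f_\epsilon\in\mathcal F$ with $f_\epsilon(\omega_0)=0$ and $f_\epsilon(\omega_i)=\epsilon_i\gamma_i$ for $1\le i\le d$.*

The next lemma is the standard argument based on unseen points (compare [9]).

**Lemma 1.2** *In the situation of Definition 1.1, if $d\le n+1$ then $\mathcal R_n(\mathcal F)\ge c_n\sum_{i=1}^d\gamma_i^2$.*

**Proof:** The points $\omega_0,\dots,\omega_d$ are necessarily distinct. Give mass $p=1/(n+1)$ to each of $\omega_1,\dots,\omega_d$ and the remaining mass to $\omega_0$. Let the target be $f_\epsilon$, with $\epsilon$ uniformly distributed.

With probability $(1-p)^n$ the point $\omega_i$ is not sampled. On that event $\epsilon_i$ is still uniform given the sample, so the expected squared error at $\omega_i$ is at least $\gamma_i^2$. Multiply by $p$ and sum over $i$. ■

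For the space $X$, define

$$\rho=\sup_{\omega,\omega_0\in\Omega}\operatorname{dist}(W_\omega,\mathbb RW_{\omega_0}).$$

The square of this distance is $K(\omega,\omega)-K(\omega,\omega_0)^2/K(\omega_0,\omega_0)$, where $0/0$ is read as $0$. Clearly $\rho\le M$.

**Corollary 1.3** *For every $n\ge1$, $\mathcal R_n(B(X))\ge\rho^2c_n$.*

**Proof:** Let $v$ be the component of $W_\omega$ orthogonal to $W_{\omega_0}$, and assume that $v\neq0$. The functions $\pm v/\|v\|$ shatter $\omega$ with margin $\|v\|$, relative to $\omega_0$. ■

Next, let $Y$ be a real Banach space, and view $B(Y^*)$ as a class of functions on $B(Y)$. The shattering dimension of this class is governed by the type of $Y$ ([12, Theorem 1.5], [13]). With unequal margins, two points already detect whether the norm is Euclidean. The proof adapts Day's use of the minimal circumscribed ellipse [6].

**Theorem 1.4** *If $Y\ne\{0\}$, then $\mathcal R_n(B(Y^*))\ge c_n$ for all $n\ge1$. If $Y$ is not isometric to a Hilbert space, there is $\tau>0$ such that $\mathcal R_n(B(Y^*))\ge(1+\tau)c_n$ for all $n\ge1$.*

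**Proof:** A unit vector is shattered with margin $1$ relative to the origin. This gives the first claim.

If $Y$ is not a Hilbert space, the parallelogram law fails in some two dimensional subspace $E$. Choose coordinates in $E^*$ in which the ellipse of minimal area containing $B(E^*)$ is the unit disc. Let $\Gamma$ be the intersection of $B(E^*)$ with the unit circle. The set $\Gamma$ is closed and symmetric, and by John's theorem [10] it spans the plane. It is not the whole circle, since $E$ is not Euclidean.

Hence the complement of $\Gamma$ contains an open arc of length less than $\pi$ with endpoints in $\Gamma$. After a rotation these endpoints are $(\cos t,\pm\sin t)$, where $0<t<\pi/2$, and $(1,0)\notin B(E^*)$.

Let $e_1,e_2\in E$ be the coordinate functionals on $E^*$. Then $\|e_1\|<1$ and $\|e_2\|\le1$. Extend the four functionals $(\pm\cos t,\pm\sin t)$ to $Y$ by the Hahn–Banach theorem. Relative to the origin, they shatter $e_1/\|e_1\|$ and $e_2$ with margins $\cos t/\|e_1\|$ and $\sin t$. The sum of the squared margins exceeds $1$, and Lemma 1.2 applies. ■

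## 2 An optimal learning procedure

**Theorem 2.1** *Let $n\ge55$. There is a procedure, linear in $f(\omega_1),\dots,f(\omega_n)$, such that for every probability measure $\mu$ and every $f\in X$,*

$$\mathbb E\,\mathbb E_\mu(A_S-f)^2\le\frac{n^n}{(n+1)^{n+1}}\,M^2\|f\|^2 .$$

By rescaling the norm we may assume that $M=1$. We identify $\omega$ with $x=W_\omega\in B(X)$ and write $f(x)=\langle f,x\rangle$. The sample points are $x_1,\dots,x_n$. Set

$$p=\frac1{n+1},\qquad q=1-p,\qquad r=\frac1q=1+\frac1n .$$

For $T\subset\{1,\dots,n\}$, let $f_T$ be the orthogonal projection of $f$ onto $E_T=\operatorname{span}\{x_j:j\in T\}$. This is the minimal norm interpolant of [12] on the subsample $T$, and it is a linear function of the observed values. Put $h_T=f-f_T$. When $T=\{1,\dots,k\}$ we use the subscript $k$ in place of $T$. In particular $f_0=0$.

Let $w_T(x)=\operatorname{dist}(x,E_T)^2\le1$, and define

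$$J_T(x)=\Big(\frac1{w_T(x)}-1\Big)h_T(x)^2\ge0 .$$

If $w_T(x)=0$, then $h_T(x)=0$ and we set $J_T(x)=0$. One step of Gram–Schmidt orthogonalization gives

$$\|h_k\|^2-\|h_{k+1}\|^2=h_k(x_{k+1})^2+J_k(x_{k+1}).\tag{2.1}$$

Dropping $J_k$ and summing over $k$ gives the online bound quoted in the introduction. We shall combine (2.1) with a second inequality, which says that a new observation reduces the current error at a definite rate. That inequality has a remainder, caused by correlations between the new observation and the test point. The terms $J_s$ at *earlier* times will pay for this remainder. The following lemma fixes which times pay for which.

**Lemma 2.2** *If $n\ge55$, there are numbers $\pi_{k,s}\ge0$, $1\le k,s\le n$, which vanish unless $(k+1)/2\le s\le k$ and satisfy*

$$\sum_s\pi_{k,s}=1\quad\text{for every }k,\qquad\sum_k kr^k\pi_{k,s}\le4sr^s\,\frac{(n-1-s)_+}{n}\quad\text{for every }s.\tag{2.2}$$

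**Proof:** Regard $a_k=kr^k$ as a demand and $b_s=4sr^s(n-1-s)_+/n$ as a supply. The demand $k$ may draw on the supplies with $(k+1)/2\le s\le k$. By the supply–demand theorem [8], all demands can be met if the total demand of every set of indices is at most the total supply available to that set.

Split the available supply indices into maximal intervals $\{i+1,\dots,j\}$. A demand $k$ which draws only on such an interval satisfies $2i\le k\le j$. Thus, with $a_0=0$, it suffices to show that

$$\sum_{k=2i}^ja_k\le\sum_{s=i+1}^jb_s\qquad(0\le2i\le j\le n).$$

For $s\geq 1$, we have $b_s\ge a_s$ exactly when $s\le3n/4-1$. This settles the case $j\le3n/4-1$, and reduces all other cases to $j=n$.

Summing the series, we find

$$\sum_{s=1}^nsr^s=n(n+1),\qquad\sum_{s=1}^ns^2r^s=n(n+1)\big((n+1)r^n-2n-1\big).$$

Also $(n+1)r^n\le e(n+\frac12)$, because $\int_n^{n+1}\log t\,dt\le\log(n+\frac12)$. Therefore, for $n\ge55$,

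$$\sum_{s=1}^n(b_s-a_s)\ge(n+1)\big(11n-4(n+1)r^n\big)\ge(n+1)\big((11-4e)n-2e\big)\ge\tfrac32(n+1).$$

Finally, $a_k\ge k$ and $b_s\le4se^{s/n}(1-s/n)\le4s$. Hence

$$\sum_{s=1}^ib_s-\sum_{k=0}^{2i-1}a_k\le2i(i+1)-i(2i-1)=3i\le\tfrac32n .$$

Subtracting this from the previous inequality proves the case $j=n$. ■

Fix such numbers, which depend only on $n$. We now define the coefficients used at step $k$ of the procedure, $1\le k\le n$. They depend on $x_1,\dots,x_k$ and on the test point $x$, but not on the observed values.

For a set $T\subset\{1,\dots,k\}$ with $s\ge1$ elements, put $\kappa_T=\pi_{k,s}/\binom{k-1}{s-1}$. Let

$$\theta=\sum_s\pi_{k,s}\frac{s-1}{k-1}\in\big[\tfrac12,1\big],\qquad\lambda=\frac{\theta}{2-\theta},$$

with $\theta=1$ if $k=1$. Counting subsets shows that

$$\sum_{T\ni j}\kappa_T=1,\qquad\sum_{T\ni i,j}\kappa_T=\theta\quad(i\ne j),\qquad\sum_{|T|=s}\kappa_T=\frac ks\pi_{k,s}.\tag{2.3}$$

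For $1\le j\le k$, set

$$V_j=\Big(I+\lambda\sum_{i\le k,\ i\ne j}x_i\otimes x_i\Big)^{-1},\qquad g_j=\langle x,V_jx_j\rangle\in[-1,1].$$

Define $t_j\in[-1,1]$, $\varphi_j\in[0,\frac12]$ and $L\geq 0$ by

$$g_j=\frac{2t_j}{1+t_j^2},\qquad\varphi_j=\frac{t_j^2}{1+t_j^2},\qquad L=4\sum_{j=1}^k\varphi_j .$$

Let $G$ be the Gram matrix of $x_1,\dots,x_k$, let $u=(\langle x,x_j\rangle)_{j\le k}$, and put

$$H=\Big(1-\frac\theta2\Big)I+\frac\theta2G,\qquad\xi=H^{-1}u,\qquad m=\langle\xi,u\rangle .$$

The eigenvalues of $H$ lie in $[\frac12,k]$, so $m\ge|\xi|^2/2$. Let $\zeta=L\xi/m$, with $\zeta=0$ if $\xi=0$. To each nonempty subsample $T$ we attach

$$v_T=\sum_{j\in T}\zeta_jx_j,\qquad\ell_T=2\langle x,v_T\rangle+\langle x,v_T\rangle^2-\|v_T\|^2 .$$

**Lemma 2.3** *For all $x_1,\dots,x_k,x\in B(X)$:*

1. $\sum_T\kappa_T\ell_T\ge L$.
2. $(\ell_T)_+\,h_T(x)^2\le J_T(x)$ *for every $T$ and every $f\in X$.*

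**Proof:** Let $V=(I+\lambda\sum_{i\le k}x_i\otimes x_i)^{-1}$. The Sherman–Morrison formula gives

$$V_jx_j=\big(1+\lambda\langle x_j,V_jx_j\rangle\big)Vx_j,$$

and the scalar factor lies in $[1,1+\lambda]$. Since $H=(I+\lambda G)/(1+\lambda)$,

$$\big(\langle x,Vx_j\rangle\big)_{j\le k}=(I+\lambda G)^{-1}u=\frac{\xi}{1+\lambda}.$$

It follows that $|g_j|\le|\xi_j|$. Moreover $g_j^2=4\varphi_j(1-\varphi_j)\ge2\varphi_j$, so

$$4\varphi_j=g_j^2+4\varphi_j^2\le g_j^2(1+2\varphi_j)\le g_j^2(1+L/2).$$

Summing over $j$, we obtain

$$L\le|\xi|^2(1+L/2).\tag{2.4}$$

If $\xi=0$, both sides of the first assertion vanish. Otherwise $\langle\zeta,u\rangle=L$. Write

$$\ell_T=2\sum_{j\in T}\zeta_ju_j-\sum_{i,j\in T}\zeta_i\zeta_j(G_{ij}-u_iu_j).$$

By (2.3), and since $G_{jj}-u_j^2\le1$,

$$\sum_T\kappa_T\ell_T\ge2L+\theta L^2-\big\langle\zeta,(\theta G+(1-\theta)I)\zeta\big\rangle .$$

Now $\theta G+(1-\theta)I=2H-I$, and

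$$\langle\xi,(2H-I)\xi\rangle=2m-|\xi|^2\le m^2/|\xi|^2 .$$

Using $\theta\ge\frac12$ and then (2.4), we conclude that

$$\sum_T\kappa_T\ell_T\ge2L+\frac{L^2}2-\frac{L^2}{|\xi|^2}\ge L .$$

For the second assertion we may assume that $w=w_T(x)>0$. Put $a=\langle x,v_T\rangle$. Since $v_T\in E_T$ and $\|x\|\le1$,

$$(1+a)^2w\le\|(1+a)x-v_T\|^2\le1-a^2+\|v_T\|^2 .$$

Hence $1/w\ge2(1+a)-(1+a)^2w\ge1+\ell_T$. As $1/w\ge1$ too, we have $(\ell_T)_+\le1/w-1$. ■

We average the interpolants of the subsamples, as in bagging [3], but with weights that depend on the test point. If $L>0$, let $\nu$ be the probability distribution on nonempty subsets of $\{1,\dots,k\}$ that is proportional to $\kappa_T(\ell_T)_+$, and set

$$Z_k(x)=\sum_T\nu(T)f_T(x).$$

If $L=0$, set $Z_k(x)=0$. By Lemma 2.3 the normalizing constant of $\nu$ is at least $L$. Jensen's inequality and the second part of the lemma give

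$$L\,\big(f(x)-Z_k(x)\big)^2\le\sum_T\kappa_TJ_T(x).\tag{2.5}$$

**The procedure.** Start with $F_0=\bar F_0=0$. For $k=1,\dots,n$, let $t=t_k$ and $\varphi=\varphi_k$ be the coefficients of step $k$ that belong to the newest point $x_k$, and define

$$F_k(x)=(1-\varphi)\Big[\bar F_{k-1}(x)+t\big(f(x_k)-\bar F_{k-1}(x_k)\big)\Big]+\varphi\,Z_k(x),$$

$$\bar F_k(x)=\frac k{k+1}F_k(x)+\frac1{k+1}f_k(x).$$

The output is $A_S=F_n$. It is linear in the observed values, with coefficients that are Borel functions of the kernel values. Since $|f_T(x)|\le\|f\|$, all these functions are bounded, and the expectations below are finite.

**Proof of Theorem 2.1:** Let $x$ have law $\mu$ and be independent of the sample. Put $d_k=f-F_k$ and $e_k=f-\bar F_k$, and set

$$R_k=\mathbb E\,d_k(x)^2,\qquad N_k=\mathbb E\|h_k\|^2,\qquad\mathcal J_k=\mathbb E\,J_k(x).$$

By (2.1),

$$\mathbb E\,h_k(x)^2=N_k-N_{k+1}-\mathcal J_k\qquad(0\le k<n).\tag{2.6}$$

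*Step 1: the remainder.* At step $k$, let $U_k=\mathbb E\,\varphi_k(f(x)-Z_k(x))^2$. Permuting $x_1,\dots,x_k$ leaves $Z_k(x)$ unchanged and permutes $\varphi_1,\dots,\varphi_k$. We may therefore replace $\varphi_k$ by the average $L/(4k)$ in this expectation. Since $\mathbb E J_T(x)=\mathcal J_{|T|}$, (2.5) and (2.3) yield

$$U_k\le\sum_s\frac{\pi_{k,s}}{4s}\,\mathcal J_s .\tag{2.7}$$

*Step 2: the effect of one observation.* Fix $0\le k<n$, condition on $x_1,\dots,x_k$, and write $x'=x_{k+1}$. Let $V,g,t,\varphi$ denote the quantities $V_{k+1},g_{k+1},t_{k+1},\varphi_{k+1}$ of step $k+1$. The positive operator $V$ is fixed by the conditioning. Hence $g=\langle x,Vx'\rangle$, $t$ and $\varphi$ are symmetric functions of the pair $x,x'$.

By convexity, and since $1-\varphi=1/(1+t^2)$,

$$d_{k+1}(x)^2\le\frac{(e_k(x)-t\,e_k(x'))^2}{1+t^2}+\varphi\,\big(f(x)-Z_{k+1}(x)\big)^2 .$$

Expand the square, and exchange $x$ and $x'$ in the term containing $t^2e_k(x')^2$. This gives

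$$\mathbb E_{x,x'}\frac{(e_k(x)-t\,e_k(x'))^2}{1+t^2}=\mathbb E_\mu e_k^2-\mathbb E_{x,x'}\big[g\,e_k(x)e_k(x')\big]=\mathbb E_\mu e_k^2-\langle v,Vv\rangle,$$

where $v=\mathbb E_x[e_k(x)\,x]\in X$. The last equality uses the independence of $x$ and $x'$, which is not available to a leave-one-out argument on a fixed set of points.

The vector $h_k$ is orthogonal to $x_1,\dots,x_k$, so $Vh_k=h_k$. Expanding $\langle v-ph_k,V(v-ph_k)\rangle\ge0$, we get

$$\langle v,Vv\rangle\ge2p\,\mathbb E_\mu(e_kh_k)-p^2\|h_k\|^2 .$$

Removing the conditioning,

$$R_{k+1}\le\mathbb E\big[e_k(x)^2-2p\,e_k(x)h_k(x)\big]+p^2N_k+U_{k+1}.\tag{2.8}$$

*Step 3: summation.* For $0\le k\le n$, let

$$\alpha_k=kp\,q^{n-k-1},\qquad\beta_k=(n-k)p^2q^{n-k-1}.$$

These are the slope and the intercept of the tangent to $\sigma\mapsto\sigma(1-\sigma)^{n-k}$ at $\sigma=p$. We have $\alpha_0=\beta_n=0$, $\alpha_n=1$ and $\beta_0=c_n$. Using $(n+1)p=1$, one checks that

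$$\beta_k=\beta_{k+1}+p^2\alpha_{k+1},\qquad\alpha_k+\beta_{k+1}=(1-2p)\alpha_{k+1},\qquad\alpha_k=\frac k{k+1}\,q\,\alpha_{k+1}.\tag{2.9}$$

By construction, $e_k=(kd_k+h_k)/(k+1)$. The last two identities in (2.9) therefore give

$$\alpha_kd_k+\beta_{k+1}h_k=\alpha_{k+1}(qe_k-ph_k).$$

Applying $z^2\ge2e_kz-e_k^2$ to $z=d_k$ and to $z=h_k$, we obtain the pointwise inequality

$$\alpha_kd_k^2+\beta_{k+1}h_k^2\ \ge\ 2\alpha_{k+1}e_k(qe_k-ph_k)-(1-2p)\alpha_{k+1}e_k^2\ =\ \alpha_{k+1}\big(e_k^2-2p\,e_kh_k\big).$$

Multiply (2.8) by $\alpha_{k+1}$, and use this inequality, then (2.6), then the first identity in (2.9). The result is

$$\alpha_{k+1}R_{k+1}+\beta_{k+1}N_{k+1}\le\alpha_kR_k+\beta_kN_k+\alpha_{k+1}U_{k+1}-\beta_{k+1}\mathcal J_k .$$

Summing over $0\le k<n$,

$$R_n\le c_n\|f\|^2+\sum_{k=1}^n\alpha_kU_k-\sum_{s=0}^{n-1}\beta_{s+1}\mathcal J_s .\tag{2.10}$$

It remains to compare the two sums. By (2.2), $\pi_{k,n}=0$ for all $k$. Since $\alpha_k=pq^{n-1}kr^k$ and $1/n=p/q$, (2.2) also gives, for $1\le s\le n-1$,

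$$\sum_k\frac{\alpha_k\pi_{k,s}}{4s}\le pq^{n-1-s}\,\frac{n-1-s}n=\beta_{s+1}.$$

As $\mathcal J_s\geq 0$, it follows from (2.7) that the first sum in (2.10) is at most the second. Thus $R_n\le c_n\|f\|^2$. ■

Together with the first section, this determines the risk for every bounded kernel.

**Corollary 2.4** *If $\rho=M$, then $\mathcal R_n(B(X))=M^2c_n$ for every $n\ge55$. In general, for every $n\ge56$,*

$$\rho^2c_n\le\mathcal R_n(B(X))\le\rho^2c_{n-1}.$$

*In particular, $\mathcal R_n(B(X))=(1+O(1/n))\,\rho^2/(en)$.*

**Proof:** The lower bounds are Corollary 1.3, and the first claim then follows from Theorem 2.1.

For the general upper bound, condition on $\omega_1$, and let $Q$ be the orthogonal projection onto $W_{\omega_1}^\perp$. The function $f-Qf$ is determined by the observation $f(\omega_1)$. Hence the values of $Qf$ at the other $n-1$ points are known.

The space $QX$ has a reproducing kernel, and its evaluation functionals $QW_\omega$ have norm at most $\rho$. Learn $Qf$ from these $n-1$ points by Theorem 2.1, and add $f-Qf$ to the result. (If $QX=\{0\}$, there is nothing to learn.) ■

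**Examples.** We have $\rho=M$ whenever all members of $X$ vanish at some point of $\Omega$. This covers the spaces $W_0^{k,2}(\Omega)$ with $k>d/2$, on a compact domain $\Omega\subset\mathbb R^d$. For instance, $W_0^{1,2}[0,1]$ with the norm $\|f'\|_{L_2}$ has kernel $\min\{s,t\}-st$. Thus $M^2=1/4$, and

$$\mathcal R_n\big(B(W_0^{1,2}[0,1])\big)=\frac{n^n}{4(n+1)^{n+1}}\qquad(n\ge55).$$

For the Gaussian kernel $\exp(-|s-t|^2/2)$ on a set of diameter $D$, we have $\rho^2=1-e^{-D^2}$. On all of $\mathbb R^d$ we have $\rho=M=1$, so the risk is exactly $c_n$ for $n\ge55$, whatever the dimension.

**Corollary 2.5** *Let $Y\ne\{0\}$ be a separable Banach space, and view $B(Y^*)$ as a class of functions on $B(Y)$. The following are equivalent:*

1. *$Y$ is isometric to a Hilbert space.*
2. *$\mathcal R_n(B(Y^*))=c_n$ for every $n\ge55$.*
3. *$\liminf_{n\to\infty}n\,\mathcal R_n(B(Y^*))\le1/e$.*

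**Proof:** If $Y$ is a Hilbert space, then $Y^*$ has a reproducing kernel on $B(Y)$ with $\rho=M=1$. Thus (1) implies (2) by Corollary 2.4. Clearly (2) implies (3), and (3) implies (1) by Theorem 1.4. ■

## 3 Concluding Remarks

We first consider computation. The sum defining $Z_k(x)$ has exponentially many terms, but it may be replaced by a single value $f_T(x)$, with $T$ drawn from $\nu$. To see this, attach an independent random seed to every sample point and to the test point. At each step, use a fresh part of a point's seed when predicting at that point. Step 2 then applies to the pairs consisting of a point and its seed. In Step 1, the conditional mean of the squared error is $\sum_T\nu(T)h_T(x)^2$, which is the quantity that was bounded in proving (2.5). The risk bound is therefore unchanged.

To sample from $\nu$, note that

$$\ell_T\le2\langle x,v_T\rangle\le2|\zeta||u|\le4kL .$$

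Draw $s$ with probability $\pi_{k,s}$, draw a uniform set $T$ of size $s$, and accept it with probability $(\ell_T)_+/(8sL)$. This is at most $1$ because $s\ge k/2$. By Lemma 2.3, each trial succeeds with probability at least $1/(8k)$.

One prediction needs $O(n^2)$ values of the functions $\bar F_k$, and the numbers $\pi_{k,s}$ are found once, from a flow problem. Hence this randomized procedure uses an expected number of arithmetic operations and square roots that is polynomial in $n$. As in [12], its main work is solving linear systems.

The function $F_n$ need not belong to $X$. If $\mu$ is known, it can be projected in $L_2(\mu)$ onto $B(X)$ without increasing the error for targets in $B(X)$. When $\mu$ is unknown, remaining in $X$ has a price.

**Proposition 3.1** *Let $X$ be the Euclidean space of linear functionals on the unit disc $\Omega\subset\mathbb R^2$, so that $\rho=M=1$. For every $n\ge1$, every procedure with values in $X$ has worst case risk at least $1.01\,c_n$ on $B(X)$.*

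**Proof:** Let $\tau=1/10$. Take two unit vectors with inner product $-\tau$, and let $z_1,z_2$ be their images under a uniformly random orthogonal map. Give each of them mass $p=1/(n+1)$, and give the remaining mass to the origin. Let $f=\pm(z_1+z_2)/|z_1+z_2|$, with an independent random sign. Then $f(z_1)=f(z_2)=y$, where $y^2=(1-\tau)/2$.

If neither point is sampled, the expected error is at least $2py^2$. If only $z_1$ is sampled, then $z_2$ is equally likely to lie on either side of $z_1$. Since $A_S$ is linear, the conditional mean of $A_S(z_2)$ is $-\tau a$, where $a=A_S(z_1)$. The expected error is then at least

$$p\big[(a-y)^2+(\tau a+y)^2\big]\ge py^2\Big(1+\frac{2\tau}{1+\tau^2}\Big).$$

The same holds with the two points exchanged. Given that one point is missed, the other is sampled with probability $1-(1-1/n)^n\ge1-1/e$. The average risk is therefore at least

$$(1-\tau)\Big(1+\frac{2\tau}{1+\tau^2}\Big(1-\frac1e\Big)\Big)c_n>1.01\,c_n .$$

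■

Finally, some restriction on $n$ is needed in Theorem 2.1. In the same two dimensional space, suppose that a procedure has worst case risk at most $c_1=1/4$ with one sample point. Let the sample point $a$, the test point $b$ and the target $f$ be independent and uniform on the unit circle. The conditional mean of $f(b)$, given $a$, $b$ and $f(a)$, is $\langle a,b\rangle f(a)$. Its risk is exactly $1/4$, so the procedure must make this prediction for almost every triple $(a,b,f)$.

Now let $\mu$ be uniform on $\{a,b\}$. If $\langle a,b\rangle=-1/3$ and $f$ bisects $a$ and $b$, this prediction has risk $8/27>1/4$. The strict inequality persists for all nearby triples, which is a contradiction. We do not know the smallest $n$ from which the theorem holds.
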